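\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ch}{\mathfrak{c}}
\newcommand{\mean}{\mathbb{M}}
\newcommand{\hp}{\widehat{\psi}}
\newcommand{\br}[1]{\langle #1\rangle}
\newcommand{\conj}{\mathrm{H}}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

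\title{The decay law of plane-wave FCI coefficients and\\
the memory cost of weighted trace-penalty minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sparse eigensolvers for full configuration interaction (FCI) rely on the
observed decay of the sorted eigenvector coefficients. We determine this decay
for the $N$-electron Coulomb Hamiltonian in a periodic box, in the complete
plane-wave basis. Let $D$ be the largest number of independent particle
collisions that can be imposed simultaneously without making an eigenfunction
vanish. For every ground or excited state with $D\ge1$, the $m$-th largest
coefficient is asymptotic to $(\cA(\log m)^{D-1}/m)^{4/3}$, with an explicit
constant $\cA>0$. The proof factorizes the wavefunction at high momentum into
scattering amplitudes and values on collision sets. As a consequence, selecting
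determinants by magnitude loses a factor of exact order $(\log m)^{D-1}$ in
the energy error against selecting them by energy. For simple eigenvalues, we
also find the exact asymptotic memory cost of weighted trace-penalty
minimization, and the exact gain from giving each state its own support. All
asymptotics are for a fixed system.
\end{abstract}

\noindent\textbf{Key words.} Full configuration interaction, sparse
eigenvectors, Coulomb cusp, weighted trace-penalty minimization

\smallskip
\noindent\textbf{MSC codes.} 65F15, 35J10, 41A25, 81V70

\section{Introduction}

The stationary states of $N$ electrons solve the eigenvalue problem
\begin{equation}\label{eq:eig}
  H\psi=\lambda\psi ,
\end{equation}
where $H$ is the Coulomb Hamiltonian. Full configuration interaction (FCI)
expands $\psi$ in all Slater determinants $I$ formed from an orbital basis.
The coefficients $c_I$ are usually far too many to store, so selected
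CI~\cite{ACI,ASCI} and coordinate descent FCI~\cite{CDFCI} keep only a small
part of them.

For several low-lying states, Gao, Li, and Shen~\cite{GLS} introduced weighted
trace-penalty minimization (WTPM),
\begin{equation}\label{eq:wtpm}
  \min_{X=(x_1,\dots,x_p)} f(X)
  =\frac12\tr(X^\conj HX)+\frac{\mu}{4}\|X^\conj X-W\|_{\mathrm F}^2 ,
\end{equation}
and a coordinate descent method for it, WTPM-CD. Distinct diagonal weights in
$W$ force the columns of a minimizer to be eigenvectors, so each state can be
stored on its own support. Two premises lie behind this design. The first is
that the sorted magnitudes $c_1^*\ge c_2^*\ge\cdots$ of the coefficients decay
quickly, as plotted in~\cite[Section~4.1]{GLS}. The second is that eigenvectors
need less memory than another basis of their span. Existing analyses of sparse
eigensolvers take the first premise as a hypothesis. Li and Wu~\cite{LW} assume
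exponential decay, and Hajlasz, Musco, Weare, and Webber~\cite{HMWW} state their
bounds in terms of the tail of the sorted eigenvector.

Regularity theory gives one-sided information. Mixed Sobolev regularity yields
sparse grids with energy convergence of every order below $1/2$ in the number
of determinants~\cite{GH}. Flad, Hackbusch, and Schneider~\cite{FHS} found best
$m$-term rates for Jastrow factors under smoothness assumptions.
Yserentant~\cite{Ys} proved that the Fourier transform of a bound state is
integrable against $|k|^s$ for $0\le s<1$, and Ming and Yu~\cite{MY1,MY2}
extended this to other potentials and to sharp mixed weights. The closest exact
law is due to Sobolev~\cite{So}: the eigenvalues of the atomic one-particle
density matrix have asymptotics of order $m^{-8/3}$. This describes the
natural-orbital CI coefficients of two electrons, but not the coefficients of an
$N$-electron state.

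In this paper, we settle both premises for a periodic box with the plane-wave
basis. Our main result, Theorem~\ref{thm:law}, is the law
\begin{equation}\label{eq:introlaw}
  c_m^*\sim\Bigl(\frac{\cA(\psi)\,(\log m)^{D-1}}{m}\Bigr)^{4/3},
  \qquad m\to\infty,\qquad 0<\cA(\psi)<\infty .
\end{equation}
The \emph{contact depth} $D$ is the largest number of independent
electron--electron or electron--nucleus collisions that can be imposed at once
without making $\psi$ vanish. The only hypothesis is $D\ge1$; if $D=0$, the
decay is faster by a power of $m$. The exponent $4/3$ does not depend on $N$,
and the Pauli principle enters through $D$. For example, the closed-shell
branch of the electron gas has $D=N/2$ outside a discrete set of densities.

We draw three consequences for sparse eigensolvers.
\begin{itemize}
\item If $D\ge1$, keeping the $m$ largest coefficients gives an energy error of
exact order $(\log m)^{D-1}/m$. Keeping the $m$ largest energy contributions
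gives an error asymptotic to $\cC(\psi)^2/m$, with $\cC$ explicit.
\item If the lowest $p$ eigenvalues are simple and $W$ is as in~\cite{GLS}, we
find the leading term of the least error in~\eqref{eq:wtpm} under a memory
budget. We do this both for separate supports and for a common support, as used
in~\cite{xCDFCI}.
\item With exact line search and a fixed initial guess, all WTPM-CD iterates
obey one pointwise decay bound, whatever the picking rule and the basis size.
\end{itemize}

The proof starts from the Neumann series for the high frequencies used
in~\cite{Ys}. We estimate its terms by power counting on graphs, in the spirit
of Weinberg~\cite{We}. That one large momentum probes the wavefunction at one
collision is the Fourier form of Kato's cusp condition~\cite{Ka}. In physics it
is known from Kimball~\cite{Ki} and from the operator product
expansion~\cite{HBZ}. The law~\eqref{eq:introlaw} requires a rigorous expansion
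for any number of large momenta, uniform in their relative sizes. Absolute
values alone give the power $N-1$ of the logarithm, and the reduction to $D-1$
comes from cancellation.

Section~\ref{sec:analysis} proves the expansion and the decay law.
Section~\ref{sec:alg} derives the three consequences, and
Section~\ref{sec:concl} discusses the limits of the results.

\section{Coefficient Analysis}\label{sec:analysis}

We consider $N$ electrons and $K\ge0$ nuclei on $(\bbR/2\pi\bbZ)^3$, with
$H=-\frac12\Delta+V$ and
\[
  V=\beta\sum_{i<j}v(x_i-x_j)-\beta\sum_{i=1}^N\sum_{\nu=1}^K Z_\nu v(x_i-r_\nu),
  \qquad v(x)=\sum_{q\in\bbZ^3\setminus\{0\}}\frac{e^{\mathrm i q\cdot x}}{|q|^2}.
\]
Here $\beta>0$, $Z_\nu>0$, and the positions $r_\nu$ are distinct. After
rescaling, a cubic box of side $L$ corresponds to $\beta=L/(4\pi^3)$. Hardy's
inequality gives
\begin{equation}\label{eq:hardy}
  \|Vu\|\lesssim\|u\|_{H^1},
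\end{equation}
and the same bound for each term of $V$. Thus $H$ is self-adjoint with compact
resolvent. Constants implied by $\lesssim$, $\asymp$, and $O$ may depend on $H$
and on a bound for $|\lambda|$.

Fix the spin counts $N_\uparrow+N_\downarrow=N$. A wavefunction
$\psi(x)=\sum_k\hp(k)e^{\mathrm i k\cdot x}$, where $k\in(\bbZ^3)^N$, is
antisymmetric within each spin group. A determinant $I$ is an orbit of
$n_s=N_\uparrow!\,N_\downarrow!$ points $k$ under the permutations within these
groups, and $c_I=\pm\hp(k)$. We scale the norm so that
$\|\psi\|^2=\sum_I|c_I|^2$. Throughout this section, $\psi$ is a normalized
solution of~\eqref{eq:eig}.

\subsection{Forests and Contacts}

The vectors $e_i$ and $e_i-e_j$ $(i<j)$ in $\bbZ^N$ are called \emph{edges}.
They represent the edges of the complete graph on $\{0,\dots,N\}$. A linearly
independent set $F$ of edges is a \emph{forest}, and a forest with $N$ edges is
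a \emph{tree}. For $q\in\bbZ^3$ and an edge $b$, let $qb\in(\bbZ^3)^N$ have
components $b_iq$. Put
\[
  L_F=\Bigl\{\sum_{b\in F}q_b\,b:\ q_b\in\bbZ^3\Bigr\},\qquad
  k_S=\sum_{i\in S}k_i\quad\text{for }S\subset\{1,\dots,N\}.
\]
The coefficients $q_b$ are the \emph{flows}. Every forest extends to a tree,
and every tree is a basis of $\bbZ^N$. The flow of $k$ on an edge $b$ of a tree
is $\pm k_S$, where $S$ is the set of vertices that $b$ separates from $0$. In
particular, $|k|$ is comparable to the largest flow.

A \emph{contact} $a$ is a triple $(b_a,z_a,r_a)$ of the form $(e_i-e_j,1,0)$ or
$(e_i,-Z_\nu,r_\nu)$. Then
\begin{equation}\label{eq:V}
  \widehat{Vu}(k)=\beta\sum_a z_a\sum_{q\ne0}
  \frac{e^{-\mathrm i q\cdot r_a}}{|q|^2}\,\widehat u(k-qb_a).
\end{equation}
A \emph{word} $\alpha=(a_1,\dots,a_s)$ of contacts is \emph{independent} if
$b_{a_1},\dots,b_{a_s}$ are linearly independent. In that case they form a
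forest $F_\alpha$, and the \emph{collision set}
\[
  \cZ_\alpha=\Bigl\{x:\ \sum_i(b_{a_t})_i\,x_i=r_{a_t}\ \text{ for }t=1,\dots,s\Bigr\}
\]
is a translate of a subtorus of codimension $3s$. On $\cZ_\alpha$ the electrons
fall into clusters with a common position. Some clusters are pinned to nuclei,
at most one to each. Counting dimensions gives
\begin{equation}\label{eq:cluster}
  s=\sum_{\text{clusters}}(\text{size}-1)+\#\{\text{pinned clusters}\}.
\end{equation}

\begin{definition}
The \emph{contact depth} $D=D(\psi)$ is the largest length of an independent
word $\alpha$ such that $\psi$ does not vanish identically on $\cZ_\alpha$.
\end{definition}

The empty word is allowed. The definition makes sense because $\psi$ is
continuous, as Theorem~\ref{thm:env} shows.

\subsection{Tree Envelope}

Write $\br{q}=1+|q|$. For $\Lambda\ge1$ define
\[
  g_\Lambda(q)=\br{q}^{-2}(\Lambda+|q|)^{-2},\qquad
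  \omega_F^\Lambda\Bigl(\sum_{b\in F}q_bb\Bigr)=\prod_{b\in F}g_\Lambda(q_b),
  \qquad \omega^\Lambda=\sum_{F\text{ a tree}}\omega_F^\Lambda ,
\]
with $\omega_F^\Lambda=0$ outside $L_F$. The \emph{envelope} is
$\omega=\omega^1$. Thus $\omega(k)$ is the sum of $\prod_b\br{q_b}^{-4}$ over all
trees. One application of the potential will be majorized by the operators
\[
  (M_bu)(h)=(\Lambda+|h|)^{-2}\sum_{q\ne0}|q|^{-2}u(h-qb).
\]
The next lemma says that such a step either enlarges a forest, or closes a loop
and gains a factor $\Lambda^{-1}$.

\begin{lemma}\label{lem:loop}
For every forest $F$ and edge $b$, with constants depending only on $N$,
\[
  M_b\,\omega_F^\Lambda\lesssim
  \begin{cases}
    \omega^\Lambda_{F\cup\{b\}}, & b\notin\spn F,\\[2pt]
    \Lambda^{-1}\sum_{F':\,\spn F'=\spn F}\omega^\Lambda_{F'}, & b\in\spn F .
  \end{cases}
\]
\end{lemma}

\begin{proof}
In the first case at most one $q$ contributes. It is the flow of $h$ on $b$, so
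$|q|\lesssim|h|$ and $(\Lambda+|h|)^{-2}|q|^{-2}\lesssim g_\Lambda(q)$.

For the second case we use
\begin{equation}\label{eq:conv}
  \sum_{q\ne0}|q|^{-2}g_\Lambda(q'-q)\lesssim\Lambda^{-1}\br{q'}^{-2}.
\end{equation}
To see this, let $u$ be the shorter of $q$ and $q'-q$. The longer has length at
least $|q'|/2$, so the summand is $\lesssim\br{q'}^{-2}g_\Lambda(u)$. Moreover,
$\sum_u g_\Lambda(u)\lesssim\Lambda^{-1}$.

Now let $h\in L_F$ have flows $q_e$. After reorienting edges, which does not
change the weights, $b=\sum_{e\in\Pi}e$ for a path $\Pi\subset F$. The flows of
$h-qb$ are $q_e-q$ on $\Pi$ and $q_e$ elsewhere. Split the sum over $q$
according to which $q_e$, $e\in\Pi$, is nearest to $q$. On the part belonging
to $e$, every $e'\in\Pi$ satisfies $|q_{e'}-q_e|\le2|q_{e'}-q|$, and hence
$g_\Lambda(q_{e'}-q)\le16\,g_\Lambda(q_{e'}-q_e)$. By~\eqref{eq:conv} and
$|q_e|\lesssim|h|$, this part of $M_b\omega_F^\Lambda(h)$ is
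\[
  \lesssim\Lambda^{-1}g_\Lambda(q_e)\prod_{e'\in\Pi\setminus\{e\}}
  g_\Lambda(q_{e'}-q_e)\prod_{e'\in F\setminus\Pi}g_\Lambda(q_{e'}).
\]
This equals $\Lambda^{-1}\omega^\Lambda_{F'}(h)$ for
$F'=(F\setminus\{e\})\cup\{b\}$.
\end{proof}

For $\Lambda^2\ge4|\lambda|$ let
$G(k)=\mathbf 1_{|k|>\Lambda}(\frac12|k|^2-\lambda)^{-1}$. Let $\cK_a$ be the
$a$-th term of~\eqref{eq:V} multiplied by $-G(k)$. For a word $\alpha$, let
$\cK_\alpha(k,k')$ be the kernel of $\cK_{a_s}\cdots\cK_{a_1}$.

\begin{lemma}\label{lem:born}
There is $\Lambda_0$ such that for all $\Lambda\ge\Lambda_0$,
\begin{equation}\label{eq:born}
  \hp(k)=\sum_{|k'|\le\Lambda}\sum_\alpha\cK_\alpha(k,k')\,\hp(k').
\end{equation}
Moreover, uniformly in $\Lambda$, $k$, and $|k'|\le\Lambda$,
\begin{align}
  |\cK_\alpha(k,k')|&\lesssim\omega^\Lambda_{F_\alpha}(k-k')
  \qquad\text{if $\alpha$ is independent},\label{eq:indep}\\
  \sum_{\alpha\text{ dependent}}|\cK_\alpha(k,k')|
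  &\lesssim\Lambda^{-1}\sum_F\omega_F^\Lambda(k-k').\label{eq:dep}
\end{align}
\end{lemma}

\begin{proof}
Equation~\eqref{eq:eig} gives
$\hp=\mathbf 1_{|k|\le\Lambda}\hp+\sum_a\cK_a\hp$. Applying~\eqref{eq:hardy} to
the adjoint shows that $\|\cK_a\|_{\ell^2\to\ell^2}\lesssim\Lambda^{-1}$. So the
Neumann series~\eqref{eq:born} converges for large $\Lambda$.

If $|k'|\le\Lambda<|k|$, then $\Lambda+|k-k'|\le3|k|$. Therefore
$|G(k)|\le36(\Lambda+|k-k'|)^{-2}$, and $\cK_a$ is majorized by a constant times
$M_{b_a}$ in the variable $h=k-k'$. Start from the point mass
$\omega^\Lambda_\emptyset$ and apply Lemma~\ref{lem:loop} repeatedly. For an
independent word this gives~\eqref{eq:indep}. For a word of length $r+j$ whose
edges have rank $r$, it gives the bound
$C^{r+j}\Lambda^{-j}\sum_F\omega_F^\Lambda(k-k')$. There are at most $C^{r+j}$
such words. Summing over $r\le N$ and $j\ge1$ proves~\eqref{eq:dep} for large
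$\Lambda$.
\end{proof}

\begin{theorem}[Envelope]\label{thm:env}
We have $|\hp(k)|\lesssim\omega(k)$ for all $k$. The same bound holds uniformly
for complex $\beta$ and $\lambda$ in bounded sets, and for normalized
eigenvectors of the compression of $H$ to any set of determinants.
\end{theorem}

\begin{proof}
Take $\Lambda=\Lambda_0$ in Lemma~\ref{lem:born}. Extending $F$ to a tree with
zero flows gives $\omega_F^\Lambda\le\omega$. Also
$\omega(k-k')\lesssim\omega(k)$ for the finitely many $|k'|\le\Lambda_0$. The
argument does not use that $\beta$ and $\lambda$ are real. For a compression,
multiply $G$ by the indicator function of the set.
\end{proof}

Since $\br{q}^{-4}$ is summable over $\bbZ^3$, it follows that
\begin{equation}\label{eq:l1}
  \sum_k|\hp(k)|\lesssim1,\qquad
  \sum_{|k|>\Lambda}|\hp(k)|\lesssim\Lambda^{-1}.
\end{equation}

\subsection{Factorization at High Momentum}

For an independent word $\alpha$, let $\gamma_\alpha(k)$ be the average of
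$\psi(x)e^{-\mathrm i k\cdot x}$ over $\cZ_\alpha$. Equivalently,
\begin{equation}\label{eq:gamma}
  \gamma_\alpha(k)=\sum_{p_1,\dots,p_s\in\bbZ^3}
  e^{-\mathrm i\sum_tp_t\cdot r_{a_t}}\,\hp\Bigl(k-\sum_tp_tb_{a_t}\Bigr).
\end{equation}
The function $\gamma_\alpha$ is bounded and depends on $\alpha$ only through
$\cZ_\alpha$. It is identically zero exactly when $\psi$ vanishes on
$\cZ_\alpha$. On each coset of $L_{F_\alpha}$ it is a constant multiple of a
character.

For each forest fix a tree containing it, and use this tree to define the flows
of an arbitrary $k$. Given $\Lambda$, call a vector of $\bbZ^3$ \emph{soft} if
its length is at most $\Lambda^{1/(8N)}$, and \emph{hard} if its length is at
least $\Lambda^2$. An independent word $\alpha$ is \emph{hard at $k$} if the
flows $p_1,\dots,p_s$ of $k$ on its edges are hard and the other $N-s$ flows are
soft. For such a word put
\begin{equation}\label{eq:B}
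  B_\alpha(k)=\prod_{t=1}^s
  \frac{-2\beta z_{a_t}}{|p_t|^2\,|h_t|^2},\qquad
  h_t=p_1b_{a_1}+\dots+p_tb_{a_t}.
\end{equation}
Note that $|h_t|\asymp\max_{u\le t}|p_u|$.

\begin{theorem}[Factorization]\label{thm:fact}
Let $\Lambda$ be sufficiently large. Suppose that every $k_S$ is soft or hard,
and that at least one is hard. Then
\[
  \Bigl|\hp(k)-\sum_{\alpha\text{ hard at }k}B_\alpha(k)\gamma_\alpha(k)\Bigr|
  \lesssim\Lambda^{-1/2}\omega(k),
\]
with a constant independent of $k$ and $\Lambda$.
\end{theorem}

\begin{proof}
A forest $F$ contributes to the bounds of Lemma~\ref{lem:born} only if
$k-k'\in L_F$ for some $|k'|\le\Lambda$. The flows of $k$ outside $F$ are then
$O(\Lambda)$, so they are soft. Let $\pi_F$ be the product of $|q_b|^{-4}$ over
the hard flows of $k$. There are at most $N$ soft flows, so
\begin{equation}\label{eq:pi}
  \pi_F\lesssim\Lambda^{1/2}\omega(k).
\end{equation}
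The flows of $k-k'$ differ from those of $k$ by $O(\Lambda)$, and
$g_\Lambda\le\Lambda^{-2}$. Hence $\omega_F^\Lambda(k-k')\lesssim\pi_F$, with an
additional factor $\Lambda^{-2}$ if some edge of $F$ carries a soft flow of $k$.
By \eqref{eq:indep}, \eqref{eq:dep}, \eqref{eq:l1}, and~\eqref{eq:pi}, the words
that are not hard at $k$ contribute $O(\Lambda^{-1/2}\omega(k))$
to~\eqref{eq:born} in total.

Let $\alpha$ be hard at $k$, and let $k-k'=\sum_tp_t'b_{a_t}$ with
$|k'|\le\Lambda$. By independence, $\cK_\alpha(k,k')$ is a single product. Its
momentum transfers are $p_t'=p_t+O(\Lambda)$, and its intermediate momenta are
$h_t+O(\Lambda)$. Since $|p_t|,|h_t|\gtrsim\Lambda^2$,
\[
  \cK_\alpha(k,k')=B_\alpha(k)\,e^{-\mathrm i\sum_tp_t'\cdot r_{a_t}}
  \bigl(1+O(\Lambda^{-1})\bigr).
\]
Multiply by $\hp(k')$ and sum over $k'$. By~\eqref{eq:l1}
and~\eqref{eq:gamma}, the result is
$B_\alpha(k)(\gamma_\alpha(k)+O(\Lambda^{-1}))$. Finally,
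$|B_\alpha(k)|\lesssim\pi_{F_\alpha}$, and~\eqref{eq:pi} bounds the error.
\end{proof}

We use this theorem twice. First, it improves the envelope away from the
lattices generated by $D$ edges.

\begin{lemma}\label{lem:pauli}
Let $\rho(k)=1+\min_{|F|=D}\dist(k,L_F)$. There is $\delta=\delta(N)>0$ such that
\[
  |\hp(k)|\lesssim\rho(k)^{-\delta}\omega(k).
\]
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:env} we may assume that $\rho=\rho(k)$ is large. For the
values $\Lambda=\rho^{(16N)^{-j}/4}$, $j=0,\dots,2^N$, the intervals
$(\Lambda^{1/(8N)},\Lambda^2)$ are disjoint. One of them contains none of the
$2^N$ numbers $|k_S|$, and we fix that $\Lambda$. Some $k_i$ is hard, because
$|k|\ge\rho-1$ and $\Lambda^2\le\rho^{1/2}$. So Theorem~\ref{thm:fact} applies.

If a word of length at most $D$ were hard at $k$, then
$\rho\lesssim\Lambda^{1/(8N)}$, which is false for large $\rho$. Thus every hard
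word is longer than $D$ and has $\gamma_\alpha=0$. Only the error term remains,
and we may take $\delta=(16N)^{-2^N}/8$.
\end{proof}

Second, the theorem gives the leading term when the large flows have well
separated sizes. A \emph{flag} of length $d\ge1$ is a chain
$U_1\supset\dots\supset U_d$ with $U_t=\spn\{b_t,\dots,b_d\}$ for independent
edges $b_1,\dots,b_d$. The lattice $L_{\{b_1,\dots,b_d\}}$ depends only on $U_1$.
A \emph{channel} $\ch$ is a flag together with a coset of this lattice. For each
channel fix such edges and a point $k^0$ of the coset, and put
\[
  k(q)=k^0+\sum_{t=1}^dq_tb_t,\qquad
  \cQ_d(\eta)=\bigl\{q\in(\bbZ^3)^d:\ |q_1|\ge\eta^{-1},\
  |q_t|\le\eta|q_{t+1}|\text{ for }t<d\bigr\}.
\]
A word of length $d$ is \emph{adapted} to $\ch$ if
$\spn\{b_{a_t},\dots,b_{a_d}\}=U_t$ for all $t$. Define
\begin{equation}\label{eq:P}
  P_\ch(q)=\sum_{\alpha\text{ adapted to }\ch}
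  \kappa_{a_1}\cdots\kappa_{a_d}\,\gamma_\alpha(k(q)),
  \qquad \kappa_a=-\frac{2\beta z_a}{|b_a|^2}.
\end{equation}
Thus $\kappa_a=-\beta$ for an electron pair and $\kappa_a=2\beta Z_\nu$ for a
nucleus. The function $P_\ch$ is a trigonometric polynomial, that is, a finite
linear combination of characters of $(\bbZ^3)^d$.

\begin{lemma}\label{lem:channel}
Fix finitely many channels of length $d$. For sufficiently small $\eta$, their
regions $k(\cQ_d(\eta))$ are disjoint, and on each of them
\[
  |q_1|^4\cdots|q_d|^4\,\hp(k(q))=P_\ch(q)+O(\eta^{1/4}).
\]
\end{lemma}

\begin{proof}
Define the \emph{level} of $S$ as the largest $t$ with $(b_t)_S\ne0$, or as $0$
if there is none. The level is at least $t\ge1$ exactly when the functional
$b\mapsto b_S$ is nonzero on $U_t$. Since $(b_t)_S\in\{0,\pm1\}$, we have
$k_S=k_S^0$ at level $0$ and $|k_S|=(1+O(\eta))|q_t|$ at level $t\ge1$.

Each $U_t$ is the common kernel of the functionals of level less than $t$, as
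one sees by extending $\{b_t,\dots,b_d\}$ to a tree. In particular all levels
occur. For small $\eta$ the sizes $|k_S|$ therefore determine the levels, the
levels determine the flag, and $k$ determines the coset. This proves
disjointness.

Theorem~\ref{thm:fact} applies with $\Lambda=(2\eta)^{-1/2}$, and the hard sums
are those of positive level. The flows of a tree are coordinates on $\bbR^N$, so
at least $\dim U_t=d-t+1$ of them have level at least $t$. It follows that
$\omega(k)\lesssim\prod_t|q_t|^{-4}$. By~\eqref{eq:B}, it also follows that a
hard word satisfies $|B_\alpha(k)|\lesssim\eta^2\prod_t|q_t|^{-4}$, unless it
has length $d$ and $p_t$ has level $t$ for every $t$.

In this exceptional case all flows other than $p_t,\dots,p_d$ vanish on $U_t$, so
the word is adapted. Conversely, an adapted word is hard and its flow $p_t$ has
level $t$. For such a word $|h_t|=(1+O(\eta))|b_{a_t}||q_t|$, and hence
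$B_\alpha(k)=(1+O(\eta))\prod_t\kappa_{a_t}|q_t|^{-4}$.
\end{proof}

\subsection{Decay Law}

Put
\[
  \Phi_d(\zeta)=\zeta(\log\zeta)^{d-1},\qquad
  \Omega_d=\frac{(4\pi/3)^d}{d!\,(d-1)!}.
\]
We count lattice points in the dyadic boxes
$2^{j_t}\le\br{q_t}<2^{j_t+1}$, $t=1,\dots,d$. Such a box has
$O(\prod_t8^{j_t})$ points. Summing a geometric series in one exponent shows that
the boxes with $\prod_t8^{j_t}\lesssim\zeta$ contain $O(\Phi_d(\zeta))$ points in
total. This becomes $o(\Phi_d(\zeta))$ if one exponent, or the difference of two
exponents, is bounded. We write $\mean$ for the mean of an almost periodic
function on $(\bbZ^3)^d$, that is, the limit of its averages over large cubes.

\begin{lemma}\label{lem:count}
Let $\Gamma\ge0$ be a continuous function of a scalar or vector trigonometric
polynomial, and let $0<\eta<1$. As $\zeta\to\infty$,
\[
  \#\Bigl\{q\in\cQ_d(\eta):\ \prod_t|q_t|^3<\zeta\,\Gamma(q)\Bigr\}
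  =\bigl(\Omega_d\,\mean(\Gamma)+o(1)\bigr)\Phi_d(\zeta).
\]
\end{lemma}

\begin{proof}
Let $E(\zeta)$ be the set on the left for $\Gamma=1$. In the variables
$u_t=\log|q_t|^3$ the volume element is $(4\pi/3)^de^{\sum u_t}\,du$. The slice
$\sum u_t=s$ of the ordered region has measure asymptotic to
$s^{d-1}/(d!(d-1)!)$, for every $\eta$. The corresponding region of $\bbR^{3d}$
thus has volume asymptotic to $\Omega_d\Phi_d(\zeta)$.

For any $\eta'<\eta$, all but $o(\Phi_d(\zeta))$ points of $E(\zeta)$ lie in
$\cQ_d(\eta')$. There a bounded shift changes each $|q_t|$ by a factor
$1+O(\eta')$. Hence $\#E(\zeta)\sim\Omega_d\Phi_d(\zeta)$, and the sets $E(\zeta)$
are asymptotically invariant under shifts. The average of a nontrivial character
over $E(\zeta)$ therefore tends to zero. By the Stone--Weierstrass theorem,
$\Gamma$ has a limiting distribution on $E(\zeta)$, with expectation
$\mean(\Gamma)$.

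Consequently, for $y>0$ and all but countably many $s$,
\[
  \#\{q\in E(y\zeta):\Gamma(q)>s\}
  =\bigl(y\,\Omega_d\Pr(\Gamma>s)+o(1)\bigr)\Phi_d(\zeta).
\]
Divide the range of $\prod_t|q_t|^3/\zeta$ into short intervals. The required
count, divided by $\Omega_d\Phi_d(\zeta)$, is then asymptotically between lower
and upper Riemann sums for $\int_0^\infty\Pr(\Gamma>s)\,ds=\mean(\Gamma)$.
\end{proof}

\begin{theorem}[Decay Law]\label{thm:law}
Let $\psi$ be an eigenfunction of the periodic Hamiltonian $H$ with contact depth
$D\ge1$. Then
\begin{equation}\label{eq:A}
  \cA(\psi)=\frac{\Omega_D}{n_s}\sum_{\ch\text{ of length }D}
  \mean\bigl(|P_\ch|^{3/4}\bigr)
\end{equation}
is finite and positive, and the plane-wave FCI coefficients of $\psi$ satisfy
\begin{equation}\label{eq:law}
  \#\{I:|c_I|>\tau\}\sim\cA(\psi)\,\tau^{-3/4}\bigl(\log\tau^{-3/4}\bigr)^{D-1},
  \qquad\tau\to0 .
\end{equation}
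Equivalently, \eqref{eq:introlaw} holds.
\end{theorem}

\begin{proof}
Let $\zeta=\tau^{-3/4}$ and $\Phi=\Phi_D(\zeta)$. We count the points $k$ with
$|\hp(k)|>\tau$; there are $n_s$ of them for each determinant. Assign to each $k$
a tree whose term in $\omega(k)$ is largest. Order its flows as
$|y_1|\ge\dots\ge|y_N|$. There are finitely many ordered trees, and
Theorem~\ref{thm:env} gives $\prod_t\br{y_t}^3\lesssim\zeta$.

\emph{Step 1: more than $D$ large flows.} This step is empty if $D=N$. Consider
the points with $2^j\le\br{y_{D+1}}<2^{j+1}$. There are at most $(j+1)^N$ choices
for the dyadic exponents of $y_{D+1},\dots,y_N$.

If $\rho(k)\ge2^{j/2}$, Lemma~\ref{lem:pauli} gives
$\prod_t\br{y_t}^3\lesssim2^{-3j\delta/8}\zeta$. The dyadic count shows that there
are $O((j+1)^N2^{-3j\delta/8}\Phi)$ such points.

If $\rho(k)<2^{j/2}$, then $k$ is within $2^{j/2}$ of some $L_F$ with $|F|=D$. The
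$D+1$ functionals $y_1,\dots,y_{D+1}$ are linearly dependent on $\spn F$. Hence
\[
  |n_1y_1+\dots+n_{D+1}y_{D+1}|\lesssim2^{j/2},
\]
with integers $n_t$ that are not all zero and depend only on $F$ and the ordered
tree. Given the other flows, this confines a flow of size $\gtrsim2^j$ to a ball
of radius $O(2^{j/2})$. Each dyadic box therefore has only
$O(2^{-3j/2}\prod_t8^{j_t})$ such points, and their total is
$O((j+1)^N2^{-3j/2}\Phi)$.

Both bounds are summable in $j$. Thus the points with $|y_{D+1}|>r$ number at most
$\varepsilon(r)\Phi$, where $\varepsilon(r)\to0$ as $r\to\infty$.

\emph{Step 2: the main term.} Fix $r$ and a small $\eta$. Apart from $o(\Phi)$
points, the remaining $k$ satisfy $(y_D,\dots,y_1)\in\cQ_D(\eta/2)$. Each of them
belongs to one of finitely many channels, determined by its $D$ largest edges and
its bounded flows. The coordinates fixed for that channel differ from
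$(y_D,\dots,y_1)$ only by signs, by bounded multiples of smaller flows, and by a
constant. So $k\in k(\cQ_D(\eta))$ when $\eta$ is small.

By Lemmas~\ref{lem:channel} and~\ref{lem:count}, the number of points with
$|\hp(k)|>\tau$ in the region of $\ch$, divided by $\Omega_D\Phi$, has all its
limit points between
\[
  \mean\bigl((|P_\ch|-C\eta^{1/4})_+^{3/4}\bigr)
  \quad\text{and}\quad
  \mean\bigl((|P_\ch|+C\eta^{1/4})^{3/4}\bigr).
\]
Together with Step~1, this shows that the total count is $O(\Phi)$. The regions of
any finite family of channels are disjoint for small $\eta$. Hence the lower limit
of the count divided by $n_s\Phi$ is at least every partial sum of~\eqref{eq:A},
and $\cA(\psi)<\infty$. Letting $\eta\to0$ and then $r\to\infty$ shows that the
upper limit is at most $\cA(\psi)$.

\emph{Step 3: positivity.} Choose a collision set $\cZ$ of codimension $3D$ on
which $\psi\not\equiv0$. Describe it by the following word. First list one nuclear
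contact for each pinned cluster, say $n$ contacts in all. Then list electron pairs
that form a spanning tree of each cluster. By~\eqref{eq:cluster} the word has
length $D$. Let $U_1\supset\dots\supset U_D$ be its flag, and put $U_{D+1}=\{0\}$.

Consider any word adapted to this flag whose collision set is $\cZ$. Its last
$D-n$ edges lie in $U_{n+1}$, so they are electron pairs. Its first $n$ edges do
not lie in $U_{n+1}$, which contains every pair that coincides on $\cZ$, so they
are nuclear. All these words therefore have
$\kappa_{a_1}\cdots\kappa_{a_D}$ of the same sign $(-1)^{D-n}$.

As a function of $k\in(\bbZ^3)^N$, the sum in~\eqref{eq:P} is the Fourier transform
of a measure carried by finitely many parallel, disjoint collision sets. On $\cZ$
its density is a nonzero multiple of $\psi$. So $P_\ch\not\equiv0$ for some coset.
A nonzero trigonometric polynomial has $\mean(|P_\ch|^2)>0$ and is bounded, whence
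$\mean(|P_\ch|^{3/4})>0$.

This proves~\eqref{eq:law}. Inverting $m\sim\cA\,\zeta(\log\zeta)^{D-1}$
gives~\eqref{eq:introlaw}.
\end{proof}

\begin{remark}
If $D=0$, Lemma~\ref{lem:pauli} replaces the exponent $4$ in the envelope by
$4+\delta/N$. The dyadic count then gives $c_m^*=O(m^{-4/3-\delta'})$ for some
$\delta'>0$. If $D\ge1$, summing~\eqref{eq:introlaw} gives the tail that enters
bounds such as those of~\cite{HMWW}:
\[
  \sum_{j>m}(c_j^*)^2\sim\tfrac35\,\cA(\psi)^{8/3}\,m^{-5/3}(\log m)^{8(D-1)/3}.
\]
In that case, finite plane-wave FCI vectors converging to $\psi$ cannot satisfy
the exponential decay hypothesis of~\cite{LW} with constants independent of the
basis size.
\end{remark}

\subsection{Contact Depth}

The Pauli principle bounds $D$, and the bound is typically attained along a
closed-shell branch.

\begin{proposition}\label{prop:depth}
Every eigenfunction satisfies
$D\le\min\{N,\ \min(N_\uparrow,N_\downarrow)+K\}$.

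Suppose that $N_\uparrow=N_\downarrow=n$, that $q^{(1)},\dots,q^{(n)}$ are all the
lattice points of a ball centered at $0$, and that the $K\times n$ matrix
$(e^{\mathrm i q^{(j)}\cdot r_\nu})$ has rank $\min(K,n)$. Let $\psi_\beta$ be the
analytic eigenfunction branch that starts from the ground state at $\beta=0$. Then
$D(\psi_\beta)=n+\min(K,n)$ for all $\beta>0$ outside a discrete set.
\end{proposition}

\begin{proof}
If $\psi\not\equiv0$ on $\cZ_\alpha$, no cluster contains two electrons of equal
spin. The upper bound follows from~\eqref{eq:cluster}.

The branch exists for all real $\beta$ by~\cite[Theorem~VII.3.9]{Kb}. At $\beta=0$
it is a multiple of $\Psi(x_\uparrow)\Psi(x_\downarrow)$, where
$\Psi(y)=\det(e^{\mathrm i q^{(j)}\cdot y_i})$. By the rank assumption there is $y$
with $\Psi(y)\ne0$ and with $\min(K,n)$ of its points at nuclei. The configuration
$(y,y)$ lies in $\cZ_\alpha$ for a word of length $n+\min(K,n)$. Hence some
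$\gamma_\alpha(k)$ is nonzero at $\beta=0$. By Theorem~\ref{thm:env}, the
series~\eqref{eq:gamma} converges uniformly in a complex neighborhood of each real
$\beta$. So $\gamma_\alpha(k)$ is analytic in $\beta$, and its zeros are discrete.
\end{proof}

\section{Consequences for Algorithms}\label{sec:alg}

Put $T_I=1+\frac12|k|^2$ for $k\in I$. For a block $X$ of wavefunctions, let $X_I$
be its row at the determinant $I$. Put $\|X\|_T^2=\sum_IT_I|X_I|^2$, where
$|\cdot|$ is the Euclidean norm. This norm is equivalent to the $H^1$ norm.

\subsection{Selection by Magnitude and by Energy}

Suppose that the columns of $X$ are finite linear combinations of eigenfunctions.
Applying~\eqref{eq:P} to each column gives a row vector $P_\ch$. Define
\begin{equation}\label{eq:C}
  \cC(X)=\frac{4\pi}{3\sqrt2\,n_s}\sum_{\ch\text{ of length }1}
  |b_\ch|\;\mean(|P_\ch|),
\end{equation}
where $b_\ch$ is the edge of the channel.

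\begin{lemma}\label{lem:energy}
The constant $\cC(X)$ is finite, and
\[
  \#\{I:\sqrt{T_I}\,|X_I|>\tau\}=(\cC(X)+o(1))/\tau,\qquad\tau\to0 .
\]
Hence the sum of all but the $m$ largest numbers $T_I|X_I|^2$ is
$(\cC(X)^2+o(1))/m$. For an eigenfunction, $\cC(\psi)>0$ if and only if $D\ge1$.
\end{lemma}

\begin{proof}
Theorem~\ref{thm:env} and Lemma~\ref{lem:channel} extend to $X$ by linearity. With
the ordered flows from the proof of Theorem~\ref{thm:law},
\[
  \sqrt{T_I}\,|X_I|\lesssim\theta\br{y_1}^{-3},\qquad
  \theta=\prod_{t\ge2}\br{y_t}^{-4}.
\]
For given $y_2,\dots,y_N$, the left side exceeds $\tau$ for $O(\theta/\tau)$ values
of $y_1$. The total count is therefore $O(1/\tau)$, and the points with $|y_2|>r$
contribute $O(1/(r\tau))$. The other points lie in finitely many channels of
length one. In such a channel,
\[
  \sqrt{T_I}\,|X_I|=\frac{|b_\ch|}{\sqrt2}\,|q_1|^{-3}\bigl(|P_\ch(q_1)|+o(1)\bigr),
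  \qquad|q_1|\to\infty .
\]
Lemma~\ref{lem:count} with $d=1$ now gives the count, as in Step~2 above. The
$j$-th largest value of $\sqrt{T_I}|X_I|$ is thus $(\cC(X)+o(1))/j$, which gives the
tail sum. Finally, different contacts with the same edge have disjoint collision
sets. So all $P_\ch$ of length one vanish if and only if $D=0$.
\end{proof}

\begin{theorem}[Selection Rules]\label{thm:select}
Let $\psi$ be an eigenfunction with $D\ge1$. Let $\varphi_m$ and $\varphi_m'$ be its
truncations to the $m$ determinants with the largest $T_I|c_I|^2$ and the largest
$|c_I|$, respectively. Their Rayleigh quotients satisfy, as $m\to\infty$,
\[
  \mathcal R(\varphi_m)-\lambda\sim\frac{\cC(\psi)^2}{m},\qquad
  \mathcal R(\varphi_m')-\lambda\asymp\frac{(\log m)^{D-1}}{m}.
\]
\end{theorem}

\begin{proof}
For a truncation $\varphi=\psi-e$ we have
$\mathcal R(\varphi)-\lambda=e^\conj(H-\lambda)e/\|\varphi\|^2$. Under either rule
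each nonzero coefficient is eventually retained, so $\|e\|=o(\|e\|_T)$.
By~\eqref{eq:hardy}, $\mathcal R(\varphi)-\lambda\sim\|e\|_T^2$. The first claim
follows from Lemma~\ref{lem:energy}. For the second we show that
\begin{equation}\label{eq:thresh}
  \sum_{|c_I|\le\tau}T_I|c_I|^2\asymp\tau^{3/4}.
\end{equation}

With $\theta$ as in the previous proof,
\[
  \sum_{y_1}\br{y_1}^2\min\{\tau,\theta\br{y_1}^{-4}\}^2
  \lesssim\tau^{3/4}\theta^{5/4},
\]
and $\theta^{5/4}$ is summable over $y_2,\dots,y_N$. This is the upper bound.

For the lower bound take a channel of length one with $P_\ch\not\equiv0$. In the
shell $C\tau^{-1/4}\le|q_1|\le2C\tau^{-1/4}$, with $C$ large, all coefficients are
at most $\tau$. By Lemma~\ref{lem:channel}, a fixed proportion of them are
$\gtrsim\tau$. They contribute $\gtrsim\tau^{-3/4}\tau^{-1/2}\tau^2=\tau^{3/4}$.

Applying~\eqref{eq:thresh} with $\tau=c_m^*$ and $\tau=c_m^*/2$ gives
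$\|e\|_T^2\asymp(c_m^*)^{3/4}$. Theorem~\ref{thm:law} completes the proof.
\end{proof}

\subsection{Memory Cost of WTPM}

Let $(\lambda_\ell,\psi_\ell)$ be the eigenpairs of $H$ in the chosen spin sector,
in increasing order. We use the hypotheses of~\cite{GLS}.

\begin{assumption}\label{as:W}
We have $\lambda_1<\dots<\lambda_p<\lambda_{p+1}$, $\mu>0$, and
$W=\diag(w_1,\dots,w_p)$ with $w_1>\dots>w_p>\lambda_p/\mu$.
\end{assumption}

Two facts from~\cite[Section~2]{GLS} are needed. First, the minimizers
of~\eqref{eq:wtpm} are the blocks $X^*$ with columns
\[
  x_\ell^*=e^{\mathrm i\phi_\ell}\sqrt{w_\ell-\lambda_\ell/\mu}\;\psi_\ell,
  \qquad\phi_\ell\in\bbR .
\]
Second, the Hessian form
\[
  Q(Y)=\sum_{\ell=1}^p y_\ell^\conj(H-\lambda_\ell)y_\ell
  +\frac\mu2\bigl\|(X^*)^\conj Y+Y^\conj X^*\bigr\|_{\mathrm F}^2
\]
is nonnegative, and $Q(Y)\ge c\|Y\|^2$ whenever all $(x_\ell^*)^\conj y_\ell$ are
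real. The constant $c>0$ depends only on $\mu$, $W$, and
$\lambda_1,\dots,\lambda_{p+1}$. Both facts are stated there for matrices. They
carry over by compressing $H$ to the span of $\psi_1,\dots,\psi_{p+1}$ and the
columns in question.

Let $E_{\mathrm{sep}}(M)$ be the infimum of $f(X)-f(X^*)$ over blocks with at most
$M$ nonzero entries. Let $E_{\mathrm{com}}(M)$ be the infimum over blocks with at
most $M/p$ nonzero rows. Both formats store $M$ coefficients, on separate supports
and on a common support, respectively.

\begin{theorem}[Memory Cost]\label{thm:memory}
Under Assumption~\ref{as:W},
\[
  \lim_{M\to\infty}M\,E_{\mathrm{sep}}(M)
  =\frac12\Bigl(\sum_{\ell=1}^p\cC(x_\ell^*)\Bigr)^2,\qquad
  \lim_{M\to\infty}M\,E_{\mathrm{com}}(M)=\frac p2\,\cC(X^*)^2 .
\]
If one of $\psi_1,\dots,\psi_p$ has positive contact depth, separate supports
therefore reduce the memory needed for a given error asymptotically by the factor
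\begin{equation}\label{eq:gain}
  \frac{p\,\cC(X^*)^2}{\bigl(\sum_\ell\cC(x_\ell^*)\bigr)^2}\in[1,p].
\end{equation}
\end{theorem}

\begin{proof}
Fix one of the two formats, with error $E(M)$. Let $\sigma(M)$ be the least value of
$\|X-X^*\|_T^2$ in this format; it does not depend on the phases. Apply
Lemma~\ref{lem:energy} to $X^*$ for a common support. For separate supports, apply
it to each column and add the counting functions. In both cases $M\sigma(M)/2$
tends to the stated limit.

It remains to compare $E$ with $\sigma$. Expanding $f$ and using~\eqref{eq:hardy},
we get, for $\|Y\|\le1$,
\begin{equation}\label{eq:expand}
  f(X^*+Y)-f(X^*)=\tfrac12Q(Y)+O(\|Y\|^3),\qquad
  Q(Y)=\|Y\|_T^2+\mathcal B(Y,Y).
\end{equation}
Here $\mathcal B$ is a symmetric real-bilinear form with
$|\mathcal B(Y,Y')|\lesssim\|Y\|_T\|Y'\|$. Call a row \emph{low} if $T_I\le R^2$ and
\emph{high} otherwise, and let $n_R$ be the number of entries in low rows.

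For the upper bound, keep all low rows of $X^*$ and spend the rest of the budget
optimally. The error $Y$ satisfies $\|Y\|\le\|Y\|_T/R$. So for large $M$,
\[
  E(M)\le\tfrac12(1+C/R)\,\sigma(M-n_R).
\]

For the lower bound, take admissible $X_M$ with
$f(X_M)-f(X^*)\le E(M)+M^{-2}$. Since $f$ is coercive in $H^1$, this sequence is
bounded there. By the compact embedding in $L^2$ and weak lower semicontinuity, its
$L^2$ distance to the set of minimizers tends to zero. Let $X^*$ be a nearest
minimizer and $Y=X_M-X^*$. Then all $(x_\ell^*)^\conj y_\ell$ are real, so
$\|Y\|^2\lesssim Q(Y)$. By~\eqref{eq:expand}, also $\|Y\|_T^2\lesssim Q(Y)$ and
$f(X_M)-f(X^*)=(\frac12+o(1))Q(Y)$.

Split $Y=Y_{\mathrm{lo}}+Y_{\mathrm{hi}}$ by rows. Since $Q(Y_{\mathrm{lo}})\ge0$,
\[
  Q(Y)\ge\|Y_{\mathrm{hi}}\|_T^2-CR^{-1}\|Y\|_T^2 .
\]
The block $X^*+Y_{\mathrm{hi}}$ is admissible for the budget $M+n_R$. Therefore
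$(1+C'/R)\,Q(Y)\ge\sigma(M+n_R)$. Letting $M\to\infty$ and then $R\to\infty$ proves
both limits.

The range in~\eqref{eq:gain} follows from~\eqref{eq:C} and the inequalities
$|P|\le\sum_\ell|P_\ell|\le\sqrt p\,|P|$ for $P\in\mathbb C^p$.
\end{proof}

\begin{remark}
The gain is lost, up to a constant, if the eigenvectors are mixed at random. Let $U$
be a Haar-distributed unitary matrix. For a fixed row $P$,
\[
  \mathbb E\,|(PU)_\ell|=\frac{\Gamma(3/2)\Gamma(p)}{\Gamma(p+1/2)}\,|P|
  \ge\sqrt{\frac{\pi}{4p}}\;|P| ,
\]
where $\Gamma$ now denotes Euler's function. By~\eqref{eq:C} and Jensen's
inequality,
\[
  \mathbb E\Bigl(\sum_\ell\cC(X^*Ue_\ell)\Bigr)^2\ge\frac\pi4\,p\,\cC(X^*)^2 .
\]
So, for a given small error in $\|\cdot\|_T$, the leading memory constant for $X^*U$
on separate supports is on average at least $\pi/4$ of that for a common support.
This quantifies the second premise of~\cite{GLS}.
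\end{remark}

\subsection{Coordinate Descent Iterates}

The envelope also holds along the iteration. Since $\omega$ and $\omega^\Lambda$ are
invariant under permutations of the electrons, we may write $\omega(I)$ and
$\omega^\Lambda(I)$.

\begin{theorem}\label{thm:cd}
Fix $\mu>0$, a real diagonal $W$, and a finitely supported $X^{(0)}$. Let each
$X^{(j+1)}$ arise from $X^{(j)}$ by minimizing $f$ exactly over one complex entry,
picked in any way. Then
\[
  |X^{(j)}_{I\ell}|\le C\,\omega(I)\qquad\text{for all }j,\ I,\ \ell,
\]
where $C$ depends only on $H$, $\mu$, $W$, and $X^{(0)}$. In particular, as
$\tau\to0$, each iterate has $O(\tau^{-3/4}\log^{N-1}(1/\tau))$ entries larger than
$\tau$, uniformly in $j$ and in the picking rule.
\end{theorem}

\begin{proof}
The values $f(X^{(j)})$ do not increase and $H$ is bounded below. Hence
$\|X^{(j)}\|\le C_0$ for all $j$. Let $X$ be the iterate just after an update of the
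entry $(I,\ell)$. That entry of the gradient vanishes, so for $k\in I$,
\[
  \tfrac12|k|^2X_{I\ell}=-(Vx_\ell)_I-\mu\bigl(X(X^\conj X-W)\bigr)_{I\ell}.
\]
Put $\mathfrak m(X)=\max_{I,\ell}|X_{I\ell}|/\omega^\Lambda(I)$. Every edge lies in the
span of every tree. For $|k|>\Lambda$, the second case of Lemma~\ref{lem:loop} thus
gives
\[
  |X_{I\ell}|\le C_1(\Lambda^{-1}+\Lambda^{-2})\,\mathfrak m(X)\,\omega^\Lambda(I),
\]
with $C_1$ independent of $\Lambda$. Fix $\Lambda$ so that the prefactor is at most
$\frac12$. Such an update cannot increase $\mathfrak m$. An update with
$|k|\le\Lambda$ produces a ratio of at most
$C_0/\min_{|k|\le\Lambda}\omega^\Lambda(k)$. By induction $\mathfrak m(X^{(j)})$ is
bounded, and $\omega^\Lambda\le\omega$. The dyadic count gives the last assertion.
\end{proof}

Restricting the picks to a finite set of determinants is one admissible rule, so the
bound is independent of the basis size. The theorem covers the compression in
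WTPM-CD as far as it affects the choice of the entry. It does not cover a line search
that uses a compressed value of $HX$.

\section{Conclusion}\label{sec:concl}

For periodic Coulomb systems in the plane-wave basis, the sorted FCI coefficients of
a state with contact depth $D\ge1$ follow an exact law. Its power is $4/3$, and its
logarithmic factor counts the collisions that the state allows simultaneously. The
same expansion gives the cost of selecting determinants by magnitude and, for simple
eigenvalues, the memory that WTPM can save by storing eigenvectors separately.

Several questions remain open. Our results are asymptotic for a fixed system. We do
not control how the constants grow with $N$, or how large $m$ must be before the
logarithmic factor becomes visible. The molecular computations of~\cite{GLS} use
Gaussian orbitals in $\bbR^3$, which our theorems do not cover, and the law may differ
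there. Finally, Theorem~\ref{thm:memory} concerns the best supports, and we do not
prove that WTPM-CD finds them.

\begin{thebibliography}{99}

\bibitem{FHS}
H.-J. Flad, W. Hackbusch, and R. Schneider, \emph{Best $N$-term approximation in
electronic structure calculations. II. Jastrow factors}, ESAIM: M2AN, 41 (2007),
pp.~261--279.

\bibitem{GLS}
W. Gao, Y. Li, and H. Shen, \emph{Weighted trace-penalty minimization for full
configuration interaction}, arXiv:2301.07270, 2023.

\bibitem{GH}
M. Griebel and J. Hamaekers, \emph{Sparse configuration interaction for the
electronic Schr\"odinger equation revisited: Complete basis set limit complexity and
quantum-encoding impact}, arXiv:2606.20385, 2026.

\bibitem{HMWW}
N. Hajlasz, C. Musco, J. Weare, and R. J. Webber, \emph{Dimension-independent
eigenvalue approximation for sparse matrices}, arXiv:2610.14620, 2026.

\bibitem{HBZ}
J. Hofmann, M. Barth, and W. Zwerger, \emph{Short-distance properties of Coulomb
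systems}, Phys. Rev. B, 87 (2013), 235125.

\bibitem{Ka}
T. Kato, \emph{On the eigenfunctions of many-particle systems in quantum mechanics},
Comm. Pure Appl. Math., 10 (1957), pp.~151--177.

\bibitem{Kb}
T. Kato, \emph{Perturbation Theory for Linear Operators}, 2nd ed., Springer, Berlin,
1976.

\bibitem{Ki}
J. C. Kimball, \emph{Short-range correlations and the structure factor and momentum
distribution of electrons}, J. Phys. A, 8 (1975), p.~1513.

\bibitem{LW}
Y. Li and Q. Wu, \emph{The convergence and error analysis of coordinate descent
methods with compression for full configuration interaction}, arXiv:2607.24319, 2026.

\bibitem{MY1}
P. Ming and H. Yu, \emph{Barron regularity of many particle Schr\"odinger
eigenfunctions}, arXiv:2508.17722, 2025.

\bibitem{MY2}
P. Ming and H. Yu, \emph{Sharp mixed spectral Barron regularity of Coulombic
many-electron wave functions}, arXiv:2609.00872, 2026.

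\bibitem{ACI}
J. B. Schriber and F. A. Evangelista, \emph{Adaptive configuration interaction for
computing challenging electronic excited states with tunable accuracy}, J. Chem.
Theory Comput., 13 (2017), pp.~5354--5366.

\bibitem{So}
A. V. Sobolev, \emph{Eigenvalue asymptotics for the one-particle density matrix},
Duke Math. J., 171 (2022), pp.~3481--3513.

\bibitem{ASCI}
N. M. Tubman, J. Lee, T. Y. Takeshita, M. Head-Gordon, and K. B. Whaley, \emph{A
deterministic alternative to the full configuration interaction quantum Monte Carlo
method}, J. Chem. Phys., 145 (2016), 044112.

\bibitem{CDFCI}
Z. Wang, Y. Li, and J. Lu, \emph{Coordinate descent full configuration interaction},
J. Chem. Theory Comput., 15 (2019), pp.~3558--3569.

\bibitem{xCDFCI}
Z. Wang, Z. Zhang, J. Lu, and Y. Li, \emph{Coordinate descent full configuration
interaction for excited states}, arXiv:2304.13380, 2023.

\bibitem{We}
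S. Weinberg, \emph{High-energy behavior in quantum field theory}, Phys. Rev., 118
(1960), pp.~838--849.

\bibitem{Ys}
H. Yserentant, \emph{The regularity of electronic wave functions in Barron spaces},
arXiv:2502.17950, 2025.

\end{thebibliography}
\end{document}
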